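\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\begin{document}

\title{Absence of Prior-Data Conflict Implies Robustness for Log-Concave Priors: Sharp Results in the Normal Location Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The question of what is guaranteed when a prior passes the standard check for prior-data conflict is considered. In the $d$-dimensional normal location model with unit variances, the following is proved for every log-concave prior and every true parameter value. With high probability, either the check signals a conflict or the squared error of the posterior mean is at most $1+e$ times the total posterior variance, plus a term of order $\sqrt{d}$. The constant $1+e$ is the best possible, and no other check can reduce the order of the remainder. Consequently, when the Bayes risk is of larger order than $\sqrt{d}$, a credible ball with its radius doubled will rarely miss the true value without a conflict being signalled. The upper bound extends, with larger constants, to errors whose negative log-density has curvature bounded above and away from zero. The proof rests on a new inequality between the realized and the expected information in the data.
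\end{abstract}

\section{Introduction}

A badly placed prior can produce a posterior that is both precise and wrong. The usual safeguard is to check for prior-data conflict before reporting any inference. Al-Labadi and Evans (2015, 2017) argue that passing such a check is what makes inferences robust to the prior in practice. They support this by expressing local sensitivity through ratios of prior predictive densities, and by computing these ratios in examples with one or two parameters. Here a version of this principle is proved for all log-concave priors, in a class of location models of any dimension.

The data are $X=\theta+Z\in\mathbb{R}^{d}$, where $Z$ has a known smooth density $e^{-W}$ satisfying
\begin{equation}
I\preceq\nabla^{2}W\preceq\kappa I \label{model}
\end{equation}
for some $\kappa\geq1$. The distribution of $X$ is denoted by $P_{\theta}$. The main case is the \textit{normal model}, $Z\sim N_{d}(0,I)$, for which $\kappa=1$. Normal samples and normal linear models with known variance reduce to this by sufficiency and rescaling. The prior $\Pi$ is proper and log-concave, meaning that it has a log-concave density on some affine subspace of $\mathbb{R}^{d}$, possibly a single point. Normal priors, Laplace priors and their restrictions to convex sets are included, and no independence or symmetry is required. These assumptions hold throughout unless stated otherwise.

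Let $M$ be the prior predictive distribution and $m$ its density. The posterior mean, the total posterior variance and the Bayes risk are
\[
\hat{\theta}(x)=E(\theta\,|\,x),\qquad v(x)=E(|\theta-\hat{\theta}(x)|^{2}\,|\,x),\qquad\bar{v}=\int v\,dM.
\]
The prior is checked, as in Box (1980) and Evans and Moshonov (2006), by the tail probability
\begin{equation}
p(x)=M(\{y:m(y)\leq m(x)\}), \label{check}
\end{equation}
with small values indicating conflict. Put $\Delta(\ell)=\sqrt{d\ell}+\ell$. For the normal model the main result is that, for every true value $\theta_{\ast}\in\mathbb{R}^{d}$ and every $\beta\in(0,1)$,
\begin{equation}
|\hat{\theta}(X)-\theta_{\ast}|^{2}\leq(1+e)\,v(X)+18\,\Delta\left(\log\frac{2}{\beta\,p(X)}\right) \label{intro}
\end{equation}
with $P_{\theta_{\ast}}$-probability at least $1-\beta$. So, however wrong the prior may be, the posterior cannot greatly overstate its accuracy without making $p(X)$ small.

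Earlier theory for (\ref{check}) is mainly concerned with what it detects. Evans and Jang (2011a) show that its large-sample limit measures how far the true value lies in the tails of the prior, and Nott et al. (2020) study related checks based on divergences. Evans and Zheng (2026) give a recent account. Frequentist guarantees for posteriors have been developed separately, and typically involve a condition on the unknown $\theta_{\ast}$. Examples are the prior mass condition of Ghosal, Ghosh and van der Vaart (2000), the polished tail condition of Szab\'{o}, van der Vaart and van Zanten (2015) and the excessive bias restriction of Belitser (2017). In (\ref{intro}) an observable quantity takes the place of such a condition. Confidence balls that are valid for all $\theta_{\ast}$ can also be built from a separate estimate of the loss, as in Stein (1981), Li (1989) and Robins and van der Vaart (2006), and a term of order $\sqrt{d}$ is familiar there. What is new is that the ordinary check (\ref{check}), which makes no reference to a loss function, certifies the ordinary posterior variance up to a universal factor.

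Section 2 describes what the check controls directly. Section 3 proves the information inequality needed to go further, and Section 4 contains the main result. Section 5 shows that, in the normal model, the constant $1+e$ and the order $\sqrt{d}$ are optimal. Section 6 treats nuisance parameters, regression, hierarchical priors, and priors that are replaced after a conflict.

\section{Checking a Log-Concave Prior}

For another prior $Q$, let $M_{Q}$ and $m_{Q}$ be its prior predictive distribution and density. Al-Labadi and Evans measure worst-case sensitivity by $\sup_{Q}m_{Q}(x)/m(x)$. This cannot be kept moderate when $d$ is large. In the normal model Markov's inequality gives $m(X)\leq e^{-W(Z)}/\beta$ with $P_{\theta_{\ast}}$-probability at least $1-\beta$, and then
\[
\sup_{Q}m_{Q}(X)/m(X)=e^{-W(0)}/m(X)\geq\beta e^{|Z|^{2}/2},
\]
whether or not there is a conflict. Robustness is therefore taken here to mean that the accuracy reported under $\Pi$ remains valid when $\theta$ is fixed, or is generated by any other prior.

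Two standard facts are used repeatedly. Marginals and convolutions of log-concave distributions are log-concave (Pr\'{e}kopa, 1973), so $m$ is log-concave. Also, by (\ref{model}) and the inequality of Brascamp and Lieb (1976),
\begin{equation}
\Var(g(\theta)\,|\,x)\leq1\quad\text{for every 1-Lipschitz }g:\mathbb{R}^{d}\rightarrow\mathbb{R}. \label{BL}
\end{equation}
In particular, $v(x)\leq d$. The next result is a convenient form of Corollary 4.4 of the paper cited.

\begin{lemma}
\label{FMW}(Fradelizi, Madiman and Wang (2016)) If $Y$ has a log-concave density $e^{-F}$ on $\mathbb{R}^{d}$ and $t>0$, then each of the events $F(Y)-EF(Y)\geq\sqrt{2dt}+t$ and $F(Y)-EF(Y)\leq-\sqrt{2dt}$ has probability at most $e^{-t}$.
\end{lemma}

Let $D(x)=-\log m(x)+\int\log m\,dM$ and $a(x)=\log(1/p(x))$. By Lemma \ref{FMW}, if $D(x)=\sqrt{2dt}+t$ with $t>0$, then $p(x)\leq e^{-t}$. Therefore, for every $x$,
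\begin{equation}
D(x)\leq\sqrt{2d\,a(x)}+a(x). \label{Dbound}
\end{equation}

The relative belief ratio is $RB(\theta\,|\,x)=e^{-W(x-\theta)}/m(x)$. The information in the data, and its prior expectation, are
\[
K(x)=E(\log RB(\theta\,|\,x)\,|\,x)=\KL(\Pi(\cdot\,|\,x)\,\|\,\Pi),\qquad\bar{K}=\int K\,dM.
\]
Since $-\log m(x)=K(x)+E(W(x-\theta)\,|\,x)$, subtracting the mean under $M$ gives
\begin{equation}
E(W(x-\theta)\,|\,x)-EW(Z)=D(x)+\{\bar{K}-K(x)\}. \label{decomp}
\end{equation}
The left side measures how badly the posterior fits the data, and the check controls only $D(x)$. A poor fit can thus be concealed by an unusually small value of $K(x)$. The obvious bound $\bar{K}-K(x)\leq\bar{K}$ is not enough, because $\bar{K}\rightarrow\infty$ as the prior becomes diffuse.

\section{A Lower Bound on the Information in the Data}

The following known results are needed. For the form of Caffarelli's theorem used in (i), applied in both directions, see Theorem 1 of Chewi and Pooladian (2022). Part (ii) is Corollary 2.4 of Fathi (2019), which rests on Klartag (2014). It is stated there for smooth $g$ and extends to Lipschitz $g$ by mollification.

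\begin{lemma}
\label{tools}Let $\mu$ and $\nu$ be probability measures on $\mathbb{R}^{d}$, each with a smooth density of the form $e^{-F}$ where $I\preceq\nabla^{2}F\preceq CI$ for some finite $C$.\newline
(i) (Brenier (1991), Caffarelli (2000)) There is a bijection $T$ of $\mathbb{R}^{d}$ carrying $\mu$ to $\nu$ such that $T$ and $T^{-1}$ are Lipschitz and are gradients of convex functions.\newline
(ii) (Fathi (2019)) There is a symmetric matrix-valued function $\tau$, with $0\preceq\tau\preceq I$, such that $\int(\theta-E_{\mu}\theta)\cdot g\,d\mu=\int\tr(\tau\nabla g)\,d\mu$ for all Lipschitz $g:\mathbb{R}^{d}\rightarrow\mathbb{R}^{d}$.
\end{lemma}

It is now shown that the information can never fall short of its expected value by more than a multiple of the posterior variance. Let $c_{\kappa}=\kappa-1+\sqrt{e}$.

\begin{theorem}
\label{info}Suppose (\ref{model}) holds and $\Pi$ is log-concave. Then, for every $x$,\newline
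(i) $\bar{K}-K(x)\leq c_{\kappa}\sqrt{\bar{v}\,v(x)}-\bar{v}/2\leq c_{\kappa}^{2}\,v(x)/2$,\newline
(ii) $\bar{K}-K(x)\leq B\sqrt{\bar{v}\,v(x)}-\kappa\,v(x)$, where $B$ depends only on $\kappa$.\newline
In particular, $K(x)\geq\bar{K}-(e/2)\,v(x)$ in the normal model.
\end{theorem}

\begin{proof}
Suppose first that $\Pi$ has a smooth density $e^{-U}$ with $0\preceq\nabla^{2}U\preceq CI$. Then Lemma \ref{tools} applies to any two posteriors. Fix $x$, take a second data value $y$, and let $T$ carry $\Pi(\cdot\,|\,y)$ to $\Pi(\cdot\,|\,x)$. Write $E_{y}$ for expectation under $\Pi(\cdot\,|\,y)$. Almost everywhere, $\nabla T$ is symmetric and positive definite, and the posterior densities satisfy $\pi(\theta\,|\,y)=\pi(T(\theta)\,|\,x)\det\nabla T(\theta)$. Using this and the convexity of $U$,
\begin{align*}
K(x)-K(y) & =E_{y}\{U(T)-U(\theta)-\log\det\nabla T\}\\
& \geq E_{y}\{\nabla U(\theta)\cdot(T-\theta)-\log\det\nabla T\}.
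\end{align*}
Since $-\nabla\log\pi(\theta\,|\,y)=\nabla U(\theta)-\nabla W(y-\theta)$, integration by parts gives
\begin{equation}
K(x)-K(y)\geq E_{y}\{\nabla W(y-\theta)\cdot(T-\theta)\}+J, \label{tangent}
\end{equation}
where $J=E_{y}\tr\chi(\nabla T)$ and $\chi(t)=t-1-\log t\geq0$.

Split $T-\theta$ as $(T-\hat{\theta}(x))+(\hat{\theta}(x)-\theta)$. The first part has mean $0$ and total variance $v(x)$ under $E_{y}$. When it is multiplied by $\nabla W(y-\theta)$, the constant $\nabla W(y-\hat{\theta}(y))$ can therefore be subtracted from that factor. As $\nabla W$ is $\kappa$-Lipschitz, the Cauchy-Schwarz inequality yields
\begin{equation}
K(x)-K(y)\geq G(y)-\kappa\sqrt{v(x)v(y)}+J, \label{twopoint}
\end{equation}
where $G(y)=E_{y}\{\nabla W(y-\theta)\cdot(\hat{\theta}(x)-\theta)\}$. Under the joint distribution of $(\theta,Y)$ the error $Z=Y-\theta$ is independent of $\theta$, and $E\nabla W(Z)=0$. Hence $\int G\,dM=0$.

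For (i), the tangent to the convex function $\chi$ at $e^{-1/2}$ gives $\chi(t)\geq1/2-(\sqrt{e}-1)t$. Let $\tau$ be as in Lemma \ref{tools}(ii) for $\Pi(\cdot\,|\,y)$. Because $0\preceq\tau\preceq I$ and $\chi(\nabla T)\succeq0$,
\begin{align*}
J & \geq E_{y}\tr\{\tau\chi(\nabla T)\}\geq\tfrac{1}{2}E_{y}\tr\tau-(\sqrt{e}-1)E_{y}\tr(\tau\nabla T)\\
& =\tfrac{1}{2}v(y)-(\sqrt{e}-1)E_{y}\{(\theta-\hat{\theta}(y))\cdot(T-\hat{\theta}(x))\}\\
& \geq\tfrac{1}{2}v(y)-(\sqrt{e}-1)\sqrt{v(x)v(y)}.
\end{align*}
Substitute this into (\ref{twopoint}), integrate over $y$ with respect to $M$, and use $\int\sqrt{v}\,dM\leq\sqrt{\bar{v}}$. This gives the first inequality in (i), and maximizing over $\bar{v}$ gives the second.

For (ii), note that $\chi(1/s)\geq0$ and $\chi(1/s)\rightarrow\infty$ as $s\downarrow0$. So there is $B_{0}>0$, depending only on $\kappa$, with $\chi(1/s)\geq\kappa-B_{0}s$ for all $s>0$. With $S=T^{-1}$ we have $J=E_{x}\tr\chi((\nabla S)^{-1})$. The preceding argument, with $\tau$ now taken for $\Pi(\cdot\,|\,x)$, gives $J\geq\kappa v(x)-B_{0}\sqrt{v(x)v(y)}$. Then (ii) follows from (\ref{twopoint}) with $B=\kappa+B_{0}$.

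For a general $\Pi$, the prior $\Pi_{\delta}=\Pi\ast N_{d}(0,\delta^{2}I)$ satisfies the extra assumption with $C=\delta^{-2}$. The function $e^{-W(x-\theta)}$, multiplied by any of $1,\theta,|\theta|^{2}$ or $W(x-\theta)$, is bounded and continuous in $\theta$. So $m_{\delta},v_{\delta}$ and $K_{\delta}$ converge pointwise to $m,v$ and $K$ as $\delta\downarrow0$. Scheff\'{e}'s lemma and $v_{\delta}\leq d$ give $\bar{v}_{\delta}\rightarrow\bar{v}$, and Fatou's lemma gives $\bar{K}\leq\liminf\bar{K}_{\delta}$. Both inequalities therefore pass to the limit.
\end{proof}

The step leading to (\ref{tangent}) is a standard transport argument; see McCann (1997) and Cordero-Erausquin (2017). The additional ideas are to average over a second data set drawn from $M$, which removes $G$, and to convert $J$ into variances by means of $\tau$. The result can be compared with the fact that the entropy of a log-concave density $f$ is at most $d-\log\sup f$ (Bobkov and Madiman, 2011). In Theorem \ref{info} the role of $d$ is played by $v(x)$, which can be far smaller.

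There is an immediate consequence for the relative belief inferences studied by Al-Labadi and Evans. In the normal model the $\gamma$-relative belief region for $\theta$ is a ball centered at $x$, and its radius depends on the prior. By (\ref{Dbound}), (\ref{decomp}) and Theorem \ref{info},
\[
E(|x-\theta|^{2}\,|\,x)\leq d+e\,v(x)+2\sqrt{2d\,a(x)}+2a(x)
\]
for every $x$. By (\ref{BL}) and Chebyshev's inequality, the radius exceeds the square root of the right side by at most $(1-\gamma)^{-1/2}$. So it is $O(\sqrt{d})$, uniformly over all data sets and log-concave priors that pass the check at a fixed level.

\section{Robustness When There Is No Conflict}

Fix the true value $\theta_{\ast}$, write $X=\theta_{\ast}+Z$, and let $u=\hat{\theta}(X)-\theta_{\ast}$. The following lemma is proved in the Appendix. Part (i) comes from the identity of Stein (1981), and part (ii) from a change of variables of the kind used by Ramer (1974).

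\begin{lemma}
\label{stein}Suppose (\ref{model}) holds and $\Pi$ is log-concave. Then\newline
(i) $E_{\theta_{\ast}}\{\nabla W(Z)\cdot u\}\leq\kappa E_{\theta_{\ast}}v(X)$,\newline
(ii) for every $\sigma\in(0,1)$,
\[
E_{\theta_{\ast}}\exp\left\{\frac{\sigma}{\kappa}\nabla W(Z)\cdot u-\frac{\sigma^{2}}{2\kappa}|u|^{2}+v(X)\log(1-\sigma)\right\}\leq1.
\]
\end{lemma}

The main result can now be established.

\begin{theorem}
\label{main}Suppose (\ref{model}) holds and $\Pi$ is log-concave. Let $\theta_{\ast}\in\mathbb{R}^{d}$, $\beta\in(0,1)$ and $\ell=\log\{2/(\beta p(X))\}$. With $P_{\theta_{\ast}}$-probability at least $1-\beta$, both of the following hold:\newline
(i) $|\hat{\theta}(X)-\theta_{\ast}|^{2}\leq\kappa^{2}\{(1+e)v(X)+18\Delta(\ell)\}$,\newline
(ii) $v(X)\leq C\{\bar{v}+\Delta(\ell)\}$ and $\bar{v}\leq C\{v(X)+\Delta(\ell)\}$, where $C$ depends only on $\kappa$.\newline
In addition, with no remainder depending on $d$,
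\begin{equation}
E_{\theta_{\ast}}|\hat{\theta}(X)-\theta_{\ast}|^{2}\leq\kappa^{2}(1+e)E_{\theta_{\ast}}v(X)+2E_{\theta_{\ast}}D(X). \label{risk}
\end{equation}
\end{theorem}

\begin{proof}
Write $v,K,D,a$ for the values of these functions at $X$, and $\Delta=\Delta(\ell)$. By (\ref{model}),
\[
W(X-\theta)\geq W(Z)-\nabla W(Z)\cdot(\theta-\theta_{\ast})+|\theta-\theta_{\ast}|^{2}/2.
\]
Taking the posterior expectation over $\theta$ and using (\ref{decomp}) gives
\begin{equation}
|u|^{2}+v\leq2(\bar{K}-K)+2D-2\{W(Z)-EW(Z)\}+2\nabla W(Z)\cdot u. \label{basic}
\end{equation}
Since $c_{\kappa}\leq\sqrt{e}\,\kappa$ and $2\kappa-1\leq\kappa^{2}$,
\begin{equation}
c_{\kappa}^{2}+2\kappa-1\leq\kappa^{2}(1+e). \label{const}
\end{equation}
So (\ref{risk}) follows by taking expectations in (\ref{basic}) and applying Theorem \ref{info}(i) and Lemma \ref{stein}(i).

Now let $t=\log(2/\beta)$, so that $\ell=a+t$. Put $r=\min(1,\sqrt{t/d})$ and $\sigma=r/(1+r)$. Then
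\begin{equation}
-\frac{\log(1-\sigma)}{\sigma}\leq1+\frac{r}{2},\qquad\frac{t}{\sigma}\leq2t+\sqrt{dt},\qquad rv\leq\sqrt{dt}, \label{elementary}
\end{equation}
where the first inequality is $(1+r)\log(1+r)\leq r+r^{2}/2$ and the last uses $v\leq d$. By Lemma \ref{FMW}, and by Markov's inequality applied to Lemma \ref{stein}(ii), there is an event of probability at least $1-2e^{-t}=1-\beta$ on which $W(Z)-EW(Z)\geq-\sqrt{2dt}$ and
\begin{align*}
2\nabla W(Z)\cdot u & \leq\sigma|u|^{2}-2\kappa v\log(1-\sigma)/\sigma+2\kappa t/\sigma\\
& \leq\sigma|u|^{2}+2\kappa v+3\kappa\sqrt{dt}+4\kappa t.
\end{align*}
Insert these bounds and (\ref{Dbound}) into (\ref{basic}). As $2\sqrt{2da}+2\sqrt{2dt}\leq4\sqrt{d\ell}$, on this event
\begin{equation}
\frac{|u|^{2}}{1+r}\leq2(\bar{K}-K)+(2\kappa-1)v+7\kappa\Delta. \label{master}
\end{equation}
By Theorem \ref{info}(i) and (\ref{const}), the right side is at most $\kappa^{2}(1+e)v+7\kappa\Delta$. Multiply by $1+r$ and use $rv\leq\Delta$ and $r\leq1$. This gives (i), because $1+e+14<18$.

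For (ii), note that the right side of (\ref{master}) is nonnegative. The two parts of Theorem \ref{info} then give
\[
\bar{v}\leq2c_{\kappa}\sqrt{\bar{v}v}+2\kappa v+7\kappa\Delta,\qquad v\leq2B\sqrt{\bar{v}v}+7\kappa\Delta.
\]
These imply $\bar{v}\leq4(c_{\kappa}^{2}+\kappa)v+14\kappa\Delta$ and $v\leq4B^{2}\bar{v}+14\kappa\Delta$.
\end{proof}

Combining Stein's identity with an information identity such as (\ref{decomp}) goes back to Leung and Barron (2006), whose risk bounds involve the prior weight near the truth. Theorem \ref{info} is what allows this weight to be replaced by the posterior variance.

Suppose now that the prior is retained when $p(x)\geq\alpha$, for a fixed $\alpha$. Then $\Delta(\ell)=O(\sqrt{d})$ whenever it is retained. Part (i) says that the accuracy reported after seeing the data can be trusted, up to a constant factor and this remainder. Parts (i) and (ii) together bound the squared error by a multiple of $\bar{v}+\sqrt{d}$, so the same is true of the accuracy anticipated before seeing the data.

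Let $R_{\beta}(x)$ be the ball centered at $\hat{\theta}(x)$ whose squared radius is the right side of (i). Let $\rho_{\gamma}(x)$ be the radius of the smallest ball centered at $\hat{\theta}(x)$ with posterior content at least $\gamma$.

\begin{proposition}
\label{regions}Under the assumptions of Theorem \ref{main} the following hold.\newline
(i) For every prior $Q$, log-concave or not, $\int Q(R_{\beta}(x)\,|\,x)\,M_{Q}(dx)\geq1-\beta$.\newline
(ii) Fix $\alpha,\gamma\in(0,1)$, $\kappa$ and $b>\kappa\sqrt{1+e}$. Along any sequence of models and priors with $\bar{v}/\sqrt{d}\rightarrow\infty$,
\[
\sup_{\theta_{\ast}\in\mathbb{R}^{d}}P_{\theta_{\ast}}\left(p(X)\geq\alpha,\ |\hat{\theta}(X)-\theta_{\ast}|>b\,\rho_{\gamma}(X)\right)\rightarrow0.
\]
\end{proposition}

\begin{proof}
(i) The integral equals $\int P_{\theta}(\theta\in R_{\beta}(X))\,Q(d\theta)$.\newline
(ii) By (\ref{BL}), the posterior mean of $|\theta-\hat{\theta}(x)|$ lies between $\sqrt{v(x)}-1$ and $\sqrt{v(x)}$. Chebyshev's inequality then bounds $|\rho_{\gamma}(x)-\sqrt{v(x)}|$ by a constant depending only on $\gamma$. Fix $\beta$, and intersect the event in Theorem \ref{main} with $\{p(X)\geq\alpha\}$. There $\Delta(\ell)=O(\sqrt{d})$ and, by Theorem \ref{main}(ii), $v(X)/\sqrt{d}\rightarrow\infty$ uniformly. So $|\hat{\theta}(X)-\theta_{\ast}|\leq(\kappa\sqrt{1+e}+o(1))\rho_{\gamma}(X)$. The upper limit of the displayed supremum is thus at most $\beta$, which is arbitrary.
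\end{proof}

Part (i) covers every $\epsilon$-contamination of $\Pi$ that is specified before the data are seen. Also, the balls obtained from two log-concave priors intersect with probability at least $1-2\beta$ under every $\theta_{\ast}$, which limits the disagreement between two analysts who both pass their checks. In the normal model $b=2$ can be used in (ii), since $\sqrt{1+e}=1.928\ldots$.

\section{Optimality of the Bounds}

The constant $1+e$ cannot be lowered, even when the check gives no hint of a conflict and the remainder is negligible. The construction, which uses a diffuse exponential prior on a circular cone, is given in the Appendix.

\begin{proposition}
\label{sharp}Consider the normal model and let $c<1+e$ and $\eta\in(0,1)$. For all large $d$ there are a log-concave prior and a point $\theta_{\ast}$ in its support such that, with $P_{\theta_{\ast}}$-probability at least $1-\eta$,
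\[
p(X)>1-\eta,\qquad v(X)>d/3,\qquad|\hat{\theta}(X)-\theta_{\ast}|^{2}>c\,v(X).
\]
\end{proposition}

\noindent By Theorem \ref{main}(ii), $\bar{v}$ is of order $d$ for these priors. So in the normal model Proposition \ref{regions}(ii) fails for every $b<\sqrt{1+e}$.

It might be hoped that a different check, or a different estimate, would guarantee an error of smaller order than $\bar{v}+\sqrt{d}$. This is not possible for any log-concave prior. A check of level $\alpha$ is identified here with a set $A$ of acceptable data values satisfying $M(A)\geq1-\alpha$. The second half of the proof follows the idea of the lower bound in Li (1989).

\begin{proposition}
\label{lower}Consider the normal model. For each $\eta\in(0,1)$ there is $c>0$, depending only on $\eta$, with the following property. For every $d$, every log-concave prior, every check $A$ of level $\alpha$ and every estimator $\tilde{\theta}$,
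\[
\sup_{\theta_{\ast}}P_{\theta_{\ast}}\left(X\in A,\ |\tilde{\theta}(X)-\theta_{\ast}|^{2}\geq c(\bar{v}+\sqrt{d})\right)\geq1-\alpha-\eta.
\]
\end{proposition}

\begin{proof}
It suffices to obtain the bound on average over some distribution for $\theta$. Let $C_{1}$ be a large constant depending only on $\eta$.

Suppose first that $\bar{v}\geq C_{1}\sqrt{d}$, and generate $\theta$ from $\Pi$. We have $M(p(X)<\eta/3)\leq\eta/3$. So, for $C_{1}$ large enough, Theorem \ref{main}(ii) with $\beta=\eta/3$ gives $v(X)\geq\bar{v}/(2C)$ with probability at least $1-2\eta/3$. Given $X$, the variable $|\theta-\tilde{\theta}(X)|$ has second moment at least $v(X)$ and, by (\ref{BL}), variance at most $1$. It is therefore at least $\sqrt{v(X)}-1-\sqrt{3/\eta}$ with conditional probability at least $1-\eta/3$. Increasing $C_{1}$ if necessary, $|\theta-\tilde{\theta}(X)|^{2}\geq\bar{v}/(4C)$ with probability at least $1-\eta$. Since $M(A)\geq1-\alpha$, the result follows in this case.

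Suppose next that $\bar{v}<C_{1}\sqrt{d}$. Generate $\theta^{\prime}$ from $\Pi$ and then $\theta$ from $N_{d}(\theta^{\prime},s^{2}I)$, where $s^{2}=\eta/\sqrt{d}$. The divergence of $N_{d}(0,(1+s^{2})I)$ from $N_{d}(0,I)$ is at most $ds^{4}/4=\eta^{2}/4$. By Pinsker's inequality the distribution of $X$ is within $\eta/2$ of $M$ in total variation, so $X\in A$ with probability at least $1-\alpha-\eta/2$. Given $(\theta^{\prime},X)$, the vector $\theta$ is normal with covariance $\omega^{2}I$, where $\omega^{2}=s^{2}/(1+s^{2})\geq s^{2}/2$. A ball of given radius has the greatest probability when centered at the mean. With $\varepsilon=\eta^{2}/(4e)$, the probability that $|\theta-\tilde{\theta}(X)|^{2}\leq\varepsilon d\omega^{2}$ is thus at most $P(\chi_{d}^{2}\leq\varepsilon d)\leq(e\varepsilon)^{d/2}\leq\eta/2$. As $d\omega^{2}\geq\eta\sqrt{d}/2$, the result follows.
\end{proof}

So in the normal model the check (\ref{check}) gives the best possible order of protection, simultaneously for all log-concave priors. The following examples indicate the role of the assumptions.\smallskip

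\noindent\textbf{Example 1.} \textit{Normal prior.}

In the normal model let the $\theta_{i}$ be independent $N(0,\sigma_{i}^{2})$ and put $w_{i}=\sigma_{i}^{2}/(1+\sigma_{i}^{2})$. Then $v=\sum w_{i}$, the risk is $\sum\{w_{i}^{2}+(1-w_{i})^{2}\theta_{\ast i}^{2}\}$, and $2E_{\theta_{\ast}}D(X)=\sum\{(1-w_{i})\theta_{\ast i}^{2}-w_{i}\}$. Here (\ref{risk}) holds with $2$ in place of $1+e$, so conjugate priors do not reveal the worst case. Taking all $\sigma_{i}=0$ shows that the coefficient of $E_{\theta_{\ast}}D(X)$ cannot be reduced. $\blacksquare$\smallskip

\noindent\textbf{Example 2.} \textit{Mixture prior.}

In the normal model with $d=1$, take the prior $\frac{1}{2}N(0,1)+\frac{1}{2}N(0,\sigma_{0}^{2})$, which is symmetric and unimodal. For fixed $x$, as $\sigma_{0}\rightarrow\infty$, the posterior weight of the second component tends to $0$, and $\hat{\theta}(x)\rightarrow x/2$ and $v(x)\rightarrow1/2$. Meanwhile $p(x)=M(\{y:|y|\geq|x|\})$ has a limit greater than $1/2$. The squared error tends to $(Z-\theta_{\ast})^{2}/4$, which is arbitrarily large. So Theorem \ref{main}(i) fails without log-concavity of the prior, whatever the constants. $\blacksquare$\smallskip

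\noindent\textbf{Example 3.} \textit{Laplace errors.}

Let the $Z_{i}$ be independent standard Laplace variables, let $\Pi$ be the point mass at $0$, and let $\theta_{\ast}=(d^{1/3},0,\ldots,0)$. The check depends on $\sum|X_{i}|$, which differs from $\sum|Z_{i}|$ by $o(\sqrt{d})$, so $p(X)$ is asymptotically uniform. But $v=0$ and the squared error is $d^{2/3}$. So log-concavity of the errors cannot replace (\ref{model}). $\blacksquare$

\section{Conditional Checks and Modified Priors}

\subsection{Nuisance Parameters and Ancillaries}

Evans and Moshonov (2006) condition the tail probability in order to check one component of a prior, or to remove ancillary variation. In both cases conditioning reduces the dimension that appears in the remainder.

\begin{proposition}
\label{conditional}Let $\Pi$ be log-concave.\newline
(i) In the normal model, partition $\theta=(\theta_{1},\theta_{2})$ and $X=(X_{1},X_{2})$. Then Theorem \ref{main}(i) holds for $\theta_{2}$, with its posterior mean and variance given all of $X$, with $d$ replaced by the dimension of $\theta_{2}$, and with $p$ computed from the conditional prior predictive of $X_{2}$ given $X_{1}$.\newline
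(ii) Under (\ref{model}), suppose that $\Pi$ is supported on a linear subspace $L$ containing $\theta_{\ast}$, as in linear regression. Then Theorem \ref{main}(i) holds with $d$ replaced by $\dim L$, and with $p$ computed conditionally on the residual $X_{\perp}$, the projection of $X$ on $L^{\perp}$.
\end{proposition}

\begin{proof}
(i) The posterior of $\theta$ given $X_{1}$ alone is log-concave, and hence so is its marginal for $\theta_{2}$. Use this marginal as the prior in the model for $X_{2}$. The resulting posterior and prior predictive are those in the statement. Under $P_{\theta_{\ast}}$ the vector $X_{2}$ is independent of $X_{1}$, so Theorem \ref{main} applies conditionally on $X_{1}$.\newline
(ii) Given the ancillary $X_{\perp}$, the projection of $X$ on $L$ follows a location model on $L$ with error density proportional to $e^{-W(z+X_{\perp})}$. This density satisfies (\ref{model}), and the posterior is unchanged.
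\end{proof}

\noindent Note that the number of nuisance parameters in (i) does not appear in the bound.

\subsection{Hierarchical Priors and Replacement of a Prior}

Let $\{\Pi_{\lambda}\}$ be a measurable family of log-concave priors, with tail probabilities $p_{\lambda}$, and let $\Lambda$ be a fixed probability measure for $\lambda$. The next result uses the change of measure familiar from PAC-Bayesian theory (Catoni, 2007).

\begin{proposition}
\label{hier}Suppose (\ref{model}) holds, and let $\theta_{\ast}\in\mathbb{R}^{d}$ and $\beta\in(0,1)$. With $P_{\theta_{\ast}}$-probability at least $1-\beta$, the following holds simultaneously for all probability measures $\Lambda^{\prime}$ for which
\[
\ell=\int\log\frac{1}{p_{\lambda}(X)}\,\Lambda^{\prime}(d\lambda)+2\KL(\Lambda^{\prime}\,\|\,\Lambda)+2\log\frac{3}{\beta}
\]
is finite. The mean and total variance of $\int\Pi_{\lambda}(\cdot\,|\,X)\,\Lambda^{\prime}(d\lambda)$ satisfy the inequality in Theorem \ref{main}(i) with this $\ell$.
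\end{proposition}

\begin{proof}
Let $t_{\lambda}$ be the least $t\geq0$ such that
\[
|\hat{\theta}_{\lambda}(X)-\theta_{\ast}|^{2}\leq\kappa^{2}\{(1+e)v_{\lambda}(X)+18\Delta(t-\log p_{\lambda}(X))\}.
\]
Theorem \ref{main} gives $P_{\theta_{\ast}}(t_{\lambda}>t)\leq2e^{-t}$, and so $E_{\theta_{\ast}}e^{t_{\lambda}/2}\leq3$. By Markov's inequality, $\int e^{t_{\lambda}/2}\,\Lambda(d\lambda)\leq3/\beta$ with probability at least $1-\beta$. On this event the variational formula for the divergence gives
\[
\int t_{\lambda}\,\Lambda^{\prime}(d\lambda)\leq2\KL(\Lambda^{\prime}\,\|\,\Lambda)+2\log(3/\beta)
\]
for all $\Lambda^{\prime}$. Now integrate the inequality defining $t_{\lambda}$ with respect to $\Lambda^{\prime}$. The result follows because squared error is convex, $\Delta$ is concave and increasing, and the variance of a mixture is at least the average of the variances.
\end{proof}

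When $\Lambda^{\prime}$ is the posterior of $\lambda$, this is a bound for the posterior under the hierarchical prior $\int\Pi_{\lambda}\,\Lambda(d\lambda)$, which need not be log-concave. It shows how to repair Example 2: each component should be checked separately, and the results weighted by the posterior.

Evans and Jang (2011b) propose replacing a conflicting prior by a more weakly informative one, and Al-Labadi and Evans note that this step is open to objection. Suppose that log-concave priors $\Pi_{1},\Pi_{2},\ldots$ are listed in advance, and that $\Pi_{j}$ is chosen by any rule depending on the data. Take $\Lambda\{i\}=1/(i(i+1))$ and let $\Lambda^{\prime}$ be the point mass at $j$. The guarantee is then retained, with $\ell=\log(1/p_{j}(X))+2\log\{3j(j+1)/\beta\}$.

\section{Conclusions}

For log-concave priors in the location models (\ref{model}), the standard check for prior-data conflict provides a guarantee at every parameter value. In the normal model, an undetected failure of the prior can make the posterior variance understate the squared error by a factor of $1+e$ but, with high probability and apart from a remainder of order $\sqrt{d}$, by no more. No check can avoid such a remainder. In this setting the principle put forward by Al-Labadi and Evans is therefore correct, once robustness is measured by the validity of the reported accuracy.

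The results concern squared error and a known error distribution. Sharpness is claimed only for the normal model. The constant $18$ has not been optimized, so for small or moderate $d$ the remainder dominates and the bound gives only an order of magnitude. Models with unknown scale, and discrete models such as the Bernoulli, are not covered and would require an analogue of Theorem \ref{info}.

\section{References}

\noindent Al-Labadi, L. and Evans, M. (2015) Optimal robustness results for some Bayesian procedures and the relationship to prior-data conflict. arXiv:1504.06898.\smallskip

\noindent Al-Labadi, L. and Evans, M. (2017) Optimal robustness results for relative belief inferences and the relationship to prior-data conflict. Bayesian Analysis, 12, 3, 705-728.\smallskip

\noindent Belitser, E. (2017) On coverage and local radial rates of credible sets. Annals of Statistics, 45, 1124-1151.\smallskip

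\noindent Bobkov, S. and Madiman, M. (2011) The entropy per coordinate of a random vector is highly constrained under convexity conditions. IEEE Transactions on Information Theory, 57, 4940-4954.\smallskip

\noindent Box, G. E. P. (1980) Sampling and Bayes' inference in scientific modelling and robustness. Journal of the Royal Statistical Society A, 143, 383-430.\smallskip

\noindent Brascamp, H. J. and Lieb, E. H. (1976) On extensions of the Brunn-Minkowski and Pr\'{e}kopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis, 22, 366-389.\smallskip

\noindent Brenier, Y. (1991) Polar factorization and monotone rearrangement of vector-valued functions. Communications on Pure and Applied Mathematics, 44, 375-417.\smallskip

\noindent Caffarelli, L. A. (2000) Monotonicity properties of optimal transportation and the FKG and related inequalities. Communications in Mathematical Physics, 214, 547-563.\smallskip

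\noindent Catoni, O. (2007) PAC-Bayesian Supervised Classification. IMS Lecture Notes Monograph Series, 56.\smallskip

\noindent Chewi, S. and Pooladian, A.-A. (2022) An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. arXiv:2203.04954.\smallskip

\noindent Cordero-Erausquin, D. (2017) Transport inequalities for log-concave measures, quantitative forms, and applications. Canadian Journal of Mathematics, 69, 481-501.\smallskip

\noindent Evans, M. and Jang, G. H. (2011a) A limit result for the prior predictive applied to checking for prior-data conflict. Statistics and Probability Letters, 81, 1034-1038.\smallskip

\noindent Evans, M. and Jang, G. H. (2011b) Weak informativity and the information in one prior relative to another. Statistical Science, 26, 423-439.\smallskip

\noindent Evans, M. and Moshonov, H. (2006) Checking for prior-data conflict. Bayesian Analysis, 1, 893-914.\smallskip

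\noindent Evans, M. and Zheng, S. (2026) Confidence, statistical evidence and relative belief with applications to a problem in particle physics. arXiv:2606.10256.\smallskip

\noindent Fathi, M. (2019) Stein kernels and moment maps. Annals of Probability, 47, 2172-2185.\smallskip

\noindent Fradelizi, M., Madiman, M. and Wang, L. (2016) Optimal concentration of information content for log-concave densities. High Dimensional Probability VII, 45-60, Birkh\"{a}user.\smallskip

\noindent Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000) Convergence rates of posterior distributions. Annals of Statistics, 28, 500-531.\smallskip

\noindent Klartag, B. (2014) Logarithmically-concave moment measures I. Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 2116, 231-260, Springer.\smallskip

\noindent Leung, G. and Barron, A. R. (2006) Information theory and mixing least-squares regressions. IEEE Transactions on Information Theory, 52, 3396-3410.\smallskip

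\noindent Li, K.-C. (1989) Honest confidence regions for nonparametric regression. Annals of Statistics, 17, 1001-1008.\smallskip

\noindent McCann, R. J. (1997) A convexity principle for interacting gases. Advances in Mathematics, 128, 153-179.\smallskip

\noindent Nott, D. J., Wang, X., Evans, M. and Englert, B.-G. (2020) Checking for prior-data conflict using prior-to-posterior divergences. Statistical Science, 35, 234-253.\smallskip

\noindent Pr\'{e}kopa, A. (1973) On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum (Szeged), 34, 335-343.\smallskip

\noindent Ramer, R. (1974) On nonlinear transformations of Gaussian measures. Journal of Functional Analysis, 15, 166-187.\smallskip

\noindent Robins, J. and van der Vaart, A. W. (2006) Adaptive nonparametric confidence sets. Annals of Statistics, 34, 229-253.\smallskip

\noindent Stein, C. (1981) Estimation of the mean of a multivariate normal distribution. Annals of Statistics, 9, 1135-1151.\smallskip

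\noindent Szab\'{o}, B., van der Vaart, A. W. and van Zanten, J. H. (2015) Frequentist coverage of adaptive nonparametric Bayesian credible sets. Annals of Statistics, 43, 1391-1428.\smallskip

\noindent Talagrand, M. (1996) Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis, 6, 587-600.

\section*{Appendix}

\paragraph{Proof of Lemma \ref{stein}}

Regard $u$ as a function of $z$, with $x=\theta_{\ast}+z$. It is continuously differentiable, and its Jacobian matrix $H$ has entries $H_{ij}=\Cov(\theta_{i},-\partial_{j}W(x-\theta)\,|\,x)$. For unit vectors $q_{1},q_{2}$, the function $q_{2}\cdot\nabla W(x-\theta)$ is $\kappa$-Lipschitz in $\theta$, so (\ref{BL}) gives
\[
|q_{1}\cdot Hq_{2}|\leq\kappa\Var(q_{1}\cdot\theta\,|\,x)^{1/2}\leq\kappa.
\]
Hence the operator and Hilbert-Schmidt norms satisfy $\Vert H\Vert\leq\kappa$ and $\Vert H\Vert_{HS}^{2}\leq\kappa^{2}v(x)$. Also,
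\[
\tr H=E((\theta-\hat{\theta}(x))\cdot\{\nabla W(x-\hat{\theta}(x))-\nabla W(x-\theta)\}\,|\,x)\leq\kappa v(x).
\]
Integration by parts gives $E_{\theta_{\ast}}\{\nabla W(Z)\cdot u\}=E_{\theta_{\ast}}\tr H$, which proves (i).

For $j\geq2$ we have $|\tr H^{j}|\leq\Vert H\Vert_{HS}^{2}\Vert H\Vert^{j-2}\leq\kappa^{j}v(x)$. So, with $s=\sigma/\kappa$,
\[
\log\det(I-sH)=-\sum_{j\geq1}\frac{s^{j}\tr H^{j}}{j}\geq v(x)\log(1-\sigma).
\]
Since $su$ is a strict contraction, $z\mapsto z-su(z)$ is a diffeomorphism of $\mathbb{R}^{d}$, and therefore
\[
1=\int e^{-W(z-su)}\det(I-sH)\,dz.
\]
By (\ref{model}), $W(z-su)\leq W(z)-s\nabla W(z)\cdot u+\kappa s^{2}|u|^{2}/2$. Substituting this and the bound on the determinant gives (ii).

\paragraph{Proof of Proposition \ref{sharp}}

Let $d=n+2$, write $\theta=(s,y,w)\in\mathbb{R}\times\mathbb{R}^{n}\times\mathbb{R}$, and partition $x=(x_{1},x_{2},x_{3})$ in the same way. Define the cone
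\[
\mathcal{C}=\{(s,y):s\geq\sqrt{e-1}\,|y|\}.
\]
Under the log-concave prior $\Pi_{\lambda}$, the pair $(s,y)$ has density $C_{\lambda}e^{-\lambda s}$ on $\mathcal{C}$ and, independently, $w\sim N(0,\lambda^{2})$. Choose $\varepsilon\in(0,1)$ with $c<1+e-\varepsilon$, and let $\theta_{\ast}=(0,0,w_{\ast})$ where $w_{\ast}^{2}=(1-\varepsilon)n/e$. Standard normal densities are denoted by $\varphi$, and the normal upper tail by $\bar{\Phi}$.

First let $\lambda\downarrow0$ with $n$ and $x$ fixed. Let $g(x)$ be the probability of $\mathcal{C}$ under $N_{n+1}((x_{1},x_{2}),I)$, and let $\nu_{x}$ be this distribution conditioned on $\mathcal{C}$. By dominated convergence, $m_{\lambda}(x)/C_{\lambda}\rightarrow g(x)\varphi(x_{3})$. The posterior mean and variance converge to those of $\nu_{x}$ with $w=0$, which are denoted by $\hat{\theta}_{0}(x)$ and $v_{0}(x)$.

A draw from the prior predictive can be written as $X^{\prime}=(\xi/\lambda+Z^{\prime},\sqrt{1+\lambda^{2}}\,N)$. Here $Z^{\prime}$ and $N$ are standard normal and $\xi$ has density proportional to $F(s,y)=e^{-s}1_{\mathcal{C}}(s,y)$, all independently. The first coordinate $S$ of $\xi$ is gamma$(n+1,1)$. As $F$ is bounded and almost surely continuous at $\xi$,
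\[
\frac{m_{\lambda}(X^{\prime})}{C_{\lambda}}=\frac{\varphi(N)}{\sqrt{1+\lambda^{2}}}\int F(\xi+\lambda(Z^{\prime}+z))\,\varphi(z)\,dz\rightarrow\varphi(N)e^{-S}
\]
almost surely. The limit has a continuous distribution, so
\begin{equation}
p_{\lambda}(x)\rightarrow p_{0}(x)=P(S+N^{2}/2\geq-\log g(x)+x_{3}^{2}/2). \label{plimit}
\end{equation}

Now let $n\rightarrow\infty$. Choose $k$ so that, for all $n$, the set
\[
A_{n}=\{x:|x_{1}|\leq k,\ \big||x_{2}|^{2}-n\big|\leq k\sqrt{n},\ |x_{3}-w_{\ast}|\leq k\}
\]
has $P_{\theta_{\ast}}$-probability at least $1-\eta/2$. All estimates below are uniform over $x\in A_{n}$. The marginal $\nu$ of $y$ under $\nu_{x}$ has density $\varphi(y-x_{2})\bar{\Phi}(\sqrt{e-1}\,|y|-x_{1})/g(x)$. Since $\log\bar{\Phi}(t)=-t^{2}/2+O(1+|t|)$ for $t\geq-k$, the factor involving $\bar{\Phi}$ equals $\exp\{-(e-1)|y|^{2}/2+R(y)\}$ with $R(y)=O(1+|y|)$. Put $\Gamma=N_{n}(x_{2}/e,I/e)$. Completing the square shows that $d\nu/d\Gamma=e^{R}/E_{\Gamma}e^{R}$ and
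\begin{equation}
-\log g(x)=\frac{n}{2}+\left(1-\frac{1}{e}\right)\frac{|x_{2}|^{2}}{2}-\log E_{\Gamma}e^{R}. \label{logg}
\end{equation}

Let $\omega$ be the quadratic Wasserstein distance between $\nu$ and $\Gamma$. Then $E_{\Gamma}|y|=O(\sqrt{n})$ and $E_{\nu}|y|\leq E_{\Gamma}|y|+\omega$. The Gaussian transport inequality of Talagrand (1996), followed by Jensen's inequality, gives
\[
\frac{e\,\omega^{2}}{2}\leq\KL(\nu\,\|\,\Gamma)=E_{\nu}R-\log E_{\Gamma}e^{R}\leq E_{\nu}R-E_{\Gamma}R=O(\sqrt{n}+\omega).
\]
It follows that $\omega^{2}$, $\KL(\nu\,\|\,\Gamma)$ and $\log E_{\Gamma}e^{R}$ are all $O(\sqrt{n})$. By (\ref{logg}),
\[
-\log g(x)+x_{3}^{2}/2=n-\varepsilon n/(2e)+O(\sqrt{n}).
\]
As $S$ has mean and variance $n+1$, (\ref{plimit}) shows that $p_{0}(x)\rightarrow1$.

The means of $\nu$ and $\Gamma$ differ by at most $\omega$, as do the square roots of their total variances. So $|E_{\nu}y|^{2}=n/e^{2}+o(n)$ and the total variance of $\nu$ is $n/e+o(n)$. Under $\nu_{x}$ the variance of $s$ is at most $1$, by (\ref{BL}) and passage to the limit. Thus $v_{0}(x)=n/e+o(n)$ and, since $s^{2}\geq(e-1)|y|^{2}$ on $\mathcal{C}$,
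\[
(E_{\nu_{x}}s)^{2}\geq(e-1)E_{\nu}|y|^{2}-1=(1-e^{-2})n+o(n).
\]
Adding the contributions of $s$, $y$ and $w$ gives
\[
|\hat{\theta}_{0}(x)-\theta_{\ast}|^{2}\geq n+\frac{(1-\varepsilon)n}{e}+o(n)=(1+e-\varepsilon+o(1))\,v_{0}(x).
\]

So, for all large $n$, the limiting quantities satisfy the three strict inequalities of the proposition at every $x\in A_{n}$. Fix such an $n$. By pointwise convergence and Fatou's lemma, the inequalities hold for $\Pi_{\lambda}$ with $P_{\theta_{\ast}}$-probability at least $1-\eta$ once $\lambda$ is small enough.

\end{document}
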